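# Shortest Closed Polygonal Chain Escaping a Triangle: Regular Polygons and Arithmetic of the Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest closed escape path from a triangle of inradius 1 has length $2\pi$. We ask how much longer it must be when only $K$ segments are allowed, and call the optimal length $c_K$. For the equilateral triangle, $c_K=6K\tan(\pi/3K)$ exactly when $K$ is not a power of 3. On an explicit neighborhood of that triangle, we prove a lower bound that regular polygons attain for a dense set of shapes. For every triangle, we prove that $K^2(c_K/2\pi-1)$ converges. In the same neighborhood, the limit equals $\frac{\pi^2}{3}(1-3abc/s^3)$ precisely when the sides $a,b,c$ satisfy, modulo the semiperimeter $s$, every integer relation that the exterior angles satisfy modulo $2\pi$. The limit is discontinuous at all other triangles there. Finally, the equilateral triangle is the smallest triangular cover for closed curves, but it is locally the *largest* for closed $K$-segment chains when $K\ge4$ is not a power of 3.

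**Classification:** Metric Geometry (math.MG); 52A40, 52C15, 49Q10.

## 1 Introduction

Bellman's forest problem asks for a shortest path that cannot be placed in the interior of a given region. Moser's worm problem is its covering counterpart [6]. For triangular forests, Deng [2] expressed escape by one support function inequality. Temerev and Doria [11] used the isosceles case to solve the golden gnomon. Deng also formulated the problem for closed polygonal chains, and computed escaping triangles, quadrilaterals and pentagons without certificates of optimality.

For unrestricted closed curves, the answer goes back to Eggleston [3] and Wetzel [12]. The incircle is a shortest closed escape path, so the smallest triangular cover is equilateral. Covers for closed chains with three segments were studied by Wetzel [13] and by Füredi and Wetzel [7]. Related work restricts the allowed rotations instead of the curve [8], or asks that a regular polygon fit in every orientation [4].

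The closest model for our question is the infinite strip. There the extremal $K$-gons, for $K$ not a power of 2, are Reinhardt's polygons [10, 1]. Our Theorem 2 adapts that classical argument, which uses a Minkowski sum and a vanishing sum of roots of unity (see also [5]). For a non-equilateral triangle the summands have different sizes, and the argument is no longer sharp.

This paper determines what the restriction to $K$ segments costs. The main step is an inequality comparing the three positions in which one vertex of the chain supports the triangle. It gives the sharp bound of Theorem 6 and the arithmetic criterion of Theorem 8. These two results cover a range of triangles that includes all those with angles in $[56.5^\circ,63.5^\circ]$. Theorem 7 proves that the asymptotic constant exists for every triangle, although we do not evaluate it outside that range. Theorem 10 is the covering result.

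## 2 Derivation and proof of formulas

### 2.1 Proof of concept

Let $T$ have inradius 1, angles $A_j$, opposite sides $a_j$ in counterclockwise order, and semiperimeter $s$. Indices are taken modulo 3. Put
$$\omega_j=\pi-A_j,\qquad w_j=\frac{a_j}{2s},\qquad g_j=\frac{s-a_j}{s}.$$
Then $\sum w_j=\sum g_j=1$ and $2w_j=g_{j+1}+g_{j+2}$. The outward normals have directions $\phi_j$, where $\phi_1=0$ and $\phi_{j+1}-\phi_j\equiv\omega_{j+2}\pmod{2\pi}$.

A path *escapes* $T$ if no rotation and translation places it in the interior of $T$. By [2, Theorem 4], a path with support function $h$ escapes if and only if
$$Sh(t):=\sum_jw_jh(t+\phi_j)\ge1\quad\text{for all }t. \tag{1}$$
Indeed, $Sh(t)$ is the inradius of the circumscribed triangle with normals $t+\phi_j$.

For $K\ge2$, let $c_K=c_K(T)$ be the least length of a closed escaping chain with at most $K$ segments. The minimum exists by compactness. It is nonincreasing in $K$, and $c_K\le2K\tan(\pi/K)$ for $K\ge3$. Passing to convex hulls, we need only consider escaping convex polygons $P$ with $n\le K$ edges, where a segment counts as a 2-gon. Write $L$ for the perimeter of $P$.

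As in [11], Eq (1) says that the Minkowski sum
$$Q=\sum_j w_jR_{-\phi_j}P$$
contains the unit disk about the origin $O$. Here $R$ denotes rotation. An edge of $P$ with length $\ell$ and normal $t$ gives three edges of $Q$. The one with *label* $j$ has length $w_j\ell$ and normal $t-\phi_j$. We keep collinear edges separate, allowing exterior angles equal to zero. Thus $Q$ has $3n$ edges and perimeter $L$, and its labels form a cyclic word.

A vertex of $Q$ is *mixed of type $l$* if its two edges carry the two labels other than $l$. For a vertex $X$ of $P$ or $Q$, we denote half its exterior angle by $\gamma(X)$.

Cut each edge of $Q$ at its point nearest to $O$. This gives two *half-edges*, one at each endpoint, possibly of length zero. The angles subtended at $O$ by all half-edges sum to $2\pi$.

**Lemma 1.** *Let $X$ be a vertex of $Q$, with $|X|=\sec\delta$ and $\gamma=\gamma(X)$. Let its half-edges have lengths $p,q$ and subtend angles $\alpha,\beta$. Then $\alpha,\beta,\gamma\le\delta$, and*
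$$p\ge\frac{\sin\alpha}{\cos\delta}\ge\tan\alpha,\qquad q\ge\frac{\sin\beta}{\cos\delta}\ge\tan\beta.$$
*If $\alpha,\beta>0$, then also $\alpha+\beta\le2\gamma$.*

*Proof.* Let $\alpha^*$ be the signed angle from the incoming normal to $OX$, and $\beta^*$ the signed angle from $OX$ to the outgoing normal. Then $\alpha^*+\beta^*=2\gamma$. Both edge lines are at distance at least 1 from $O$, so $|\alpha^*|,|\beta^*|\le\delta$.

If $\alpha>0$, the half-edge lies between $X$ and the foot of the perpendicular from $O$, so $\alpha\le\alpha^*$. Finally, $|X|\sin\alpha$ is the distance from $X$ to the line joining $O$ to the other end of the half-edge, so it is at most $p$. The same holds for $\beta$. ∎

### 2.2 Derivation of formula for equilateral triangle

**Theorem 2 (Universal bound).** *For every triangle and every $K\ge2$,*
$$\sum_j\arctan\frac{w_jc_K}{2K}\ge\frac\pi K,\qquad\text{and hence}\qquad c_K\ge6K\tan\frac{\pi}{3K}. \tag{2}$$
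*The second inequality is an equality if and only if $T$ is equilateral and $K$ is not a power of 3.*

*Proof.* There are at most $2K$ half-edges with label $j$, and their total length is $w_jL$. Lemma 1 and concavity give
$$2\pi\le\sum\arctan p\le2K\sum_j\arctan\frac{w_jL}{2K}\le6K\arctan\frac L{6K}.$$

Equality throughout forces $n=K$, all half-edges to have the same length, and $\alpha=\beta=\gamma=\delta$ at every vertex. So $Q$ is a regular $3K$-gon, and both $T$ and $P$ are equilateral.

Put $\zeta=e^{2\pi i/3K}$. After a rotation, the normals of $P$ are $\zeta^k$ for $k\in I\subset\{0,\dots,3K-1\}$, where
$$I\text{ meets each class modulo }K\text{ exactly once},\qquad\sum_{k\in I}\zeta^k=0. \tag{3}$$
Conversely, any such $I$ defines a closed equilateral polygon. For equilateral $T$, its $Q$ is a regular $3K$-gon, centered at $O$ by threefold symmetry. After scaling, it attains the bound.

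If $K$ is a power of 3, the minimal polynomial of $\zeta$ is $1+z^K+z^{2K}$. A vanishing sum then makes $I$ a union of classes modulo $K$, contradicting Eq (3). Otherwise write $K=md$ with $m\ge2$ prime to 3. Then $I=\{u+3dv:0\le u<d,\ 0\le v<m\}$ satisfies Eq (3). ∎

Eq (3) describes all the optimal chains in the equality case. For $K=4$ they are the square and the rhombus with angle $30^\circ$.

### 2.3 Derivation of formula for balanced triangles

Call $T$ *balanced* if
$$\max_jg_j\le\tfrac76\min_jg_j.$$
Since $s-a_j=\cot(A_j/2)$, this holds when all angles lie in $[56.5^\circ,63.5^\circ]$. In this subsection $T$ is balanced and $K\ge3$.

Define $B_K$, $\tau_j$ and $\theta_j$ by
$$\sum_j\arctan\frac{g_jB_K}{2K}=\frac\pi K,\qquad \tau_j=\frac{g_jB_K}{2K},\qquad\theta_j=\arctan\tau_j. \tag{4}$$
Thus $B_K$ is the perimeter of the $3K$-gon circumscribed about the unit circle whose tangent lengths repeat the pattern $\tau_1,\tau_2,\tau_3$. We will compare $Q$ with this polygon. Put $\tau=\min\tau_j$, so that $\tau\le\tan(\pi/9)<0.364$.

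Let $\ell_x$ be the tangent line to $\arctan$ at $x>0$. For $p\ge0$ define
$$E_x(p)=\ell_x(p)-\arctan p=\int_x^p(p-u)\psi(u)\,du\ge0,\qquad\psi(u)=\frac{2u}{(1+u^2)^2}.$$
For fixed $p$, this increases as $x$ moves away from $p$. For $\{j,k,l\}=\{1,2,3\}$ put
$$M_j=\ell_{\tau_k}+\ell_{\tau_l}-\ell_{\tau_j},\qquad N_j=M_j-\arctan=E_{\tau_k}+E_{\tau_l}-E_{\tau_j}.$$
The affine function $M_j$ has slope $\lambda_j\in(0,2)$, because every $\tau_j<1$. A single $N_j$ can be negative, but
$$N_j+N_k=2E_{\tau_l}\ge0. \tag{5}$$

Give a half-edge with label $j$, length $p$ and angle $\alpha$ the *cost* $M_j(p)-\alpha$. Let $C(X)$ be the sum of the two costs at a vertex $X$. The total cost is $\sum_j(2nM_j(0)+\lambda_jw_jL)-2\pi$. When $n=K$ and $L=B_K$, this expression equals
$$K\sum_j\bigl(M_j(\tau_{j+1})+M_j(\tau_{j+2})\bigr)-2\pi=2K\sum_l\theta_l-2\pi=0.$$
Therefore, in general,
$$\sum_XC(X)+2(K-n)\sum_jN_j(0)=(L-B_K)\sum_j\lambda_jw_j. \tag{6}$$
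We will show that the left side is nonnegative.

**Lemma 3 (Estimates in one variable).** *Put $\eta=\tau^2\psi(\tau)/30$ and $p_0=19\tau/12$. Then $N_j>-\eta$ on $[0,\infty)$, and*
$$N_j(0)>4\eta,\qquad N_j\ge\frac\eta{10}\ \text{ on }[p_0,\infty),\qquad2E_\tau(p_0/2)\ge\frac{6\eta}5.$$

*Proof.* Put $\rho=7/6$, $\chi(u)=\psi(\tau u)/\psi(\tau)$ and $\nu(t)=N_j(\tau t)/(30\eta)$. Let $e_x(t)=\int_x^t(t-u)\chi(u)\,du$. We have $\chi(u)\ge u$ for $u\le1$, and $\chi(u)\le u$ for $u\ge1$. Also, $\chi$ increases on $[0,19/12]$, because $p_0<1/\sqrt3$.

For $0\le t\le1$,
$$\nu(t)\ge2e_1(t)-e_\rho(t)\ge\int_t^1(u-t)u\,du-\int_1^\rho(u-t)u\,du=\frac16\Bigl(t^3-\frac{23}{12}t+\frac{89}{108}\Bigr).$$
The right side equals $89/648>4/30$ at $t=0$. Its minimum is $(89-23\sqrt{23})/648>-1/30$.

For $1\le t\le\rho$, we have $\nu(t)\ge-\rho(\rho-1)^2/2=-7/432>-1/30$.

For $t\ge\rho$, we have $\nu\ge2e_\rho-e_1$. If $t=\rho+y$ with $0\le y\le5/12$, monotonicity of $\chi$ gives
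$$2e_\rho(t)-e_1(t)\ge\chi(\rho)\Bigl(\frac{y^2}2-\frac y6-\frac1{72}\Bigr)\ge-\frac7{216}>-\frac1{30}.$$
At $y=5/12$ the middle expression is at least $1/288>1/300$. The function $2e_\rho-e_1$ is convex and negative at $\rho$, so it increases beyond $19/12$.

Finally, $2e_1(19/24)\ge\frac13(5/24)^2(67/24)=1675/41472>1/25$. ∎

Call a vertex $X$ of $Q$ *cheap* if $C(X)\le3\eta$.

**Lemma 4 (One vertex of $Q$).** *If $X$ is cheap and has labels $j,k$, possibly equal, then*
$$C(X)\ge(N_j+N_k)(\tan\gamma(X)).$$
*Equality forces both half-edges to have length $\tan\gamma(X)$.*

*Proof.* In the notation of Lemma 1,
$$C(X)\ge\Phi(\alpha,\beta):=M_j\Bigl(\frac{\sin\alpha}{\cos\delta}\Bigr)+M_k\Bigl(\frac{\sin\beta}{\cos\delta}\Bigr)-\alpha-\beta.$$
On $[0,\delta]^2$ we have $\Phi\ge N_j(\tan\alpha)+N_k(\tan\beta)$. By Lemma 3, $\Phi>3\eta$ whenever a coordinate vanishes. Hence $\alpha,\beta>0$, and $(\alpha,\beta)$ lies in the polygon $[0,\delta]^2\cap\{\alpha+\beta\le2\gamma\}$.

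The function $\Phi$ is strictly concave there, so it attains its minimum only at corners. A minimizing corner has no zero coordinate. Up to exchanging the two half-edges, it is therefore $(\delta,2\gamma-\delta)$, with $\gamma\le\delta<2\gamma$. Its value is
$$M_j(\tan\delta)+M_k(\sin2\gamma-\cos2\gamma\tan\delta)-2\gamma.$$
For fixed $\gamma$, this is affine in $\tan\delta$ with slope $\lambda_j-\lambda_k\cos2\gamma$.

If the slope were nonpositive, then $2\gamma<\pi/2$, and the value would be at least its value at $\delta=2\gamma$. That value is $N_j(\tan2\gamma)+N_k(0)>3\eta$, a contradiction. So the slope is positive, and the value is at least its value at $\delta=\gamma$, which is the claimed bound. Equality forces $\alpha=\beta=\delta=\gamma$ and $p=q=\tan\gamma$. ∎

By Eq (5), every mixed vertex has nonnegative cost. To handle the other vertices, we use the fact that the three summands of $Q$ come from the same polygon.

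Let $v$ be the vertex of $P$ between consecutive edges $e,e'$. The *$j$-block* of $v$ is the part of $\partial Q$ between the copies of $e$ and $e'$ with label $j$. It consists of edges with other labels, or of a single vertex. For each $j$,
$$\gamma(v)=\sum_{X\text{ in the }j\text{-block of }v}\gamma(X). \tag{7}$$
Let $X_j',X_j''$ be the ends of this block, which may coincide. Put
$$W_j(v)=\tfrac12\bigl(C(X_j')+C(X_j'')\bigr),\qquad W(v)=\sum_jW_j(v).$$
Each vertex of $Q$ occurs twice as an end, so $\sum_vW(v)=\sum_XC(X)$.

**Lemma 5 (One vertex of $P$).** *We have $W(v)\ge0$. If $T$ is not equilateral, there is $c>0$, depending only on $T$, such that $W(v)<c\eta$ implies the following. Each end $X$ of a block of $v$ is cheap and mixed, and if $l$ is its type, then*
$$2E_{\tau_l}(\tan\gamma(X))\le C(X)\le2W(v).$$

*Proof.* Put $p=\tan\gamma(v)\in(0,\infty]$. Call $j$ *critical* if the $j$-block is a single cheap vertex. In that case $W_j\ge2N_j(p)$, by Lemma 4 and Eq (7).

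We claim that a noncritical $j$ has $W_j\ge0$, and has $W_j\ge6\eta/5$ if $p\le p_0$. Each end of its block is mixed or not cheap, so has nonnegative cost. If an end is not cheap, then $W_j>3\eta/2$.

Otherwise the ends are distinct, cheap and mixed. Eq (7) gives $\tan\gamma(X_j')+\tan\gamma(X_j'')\le p$. The function $E_*(x)=E_\tau(\min(x,\tau))$ is convex, nonincreasing, and at most every $E_{\tau_l}$. For $p\le p_0$, Lemmas 3 and 4 give
$$W_j\ge E_*(\tan\gamma(X_j'))+E_*(\tan\gamma(X_j''))\ge2E_*(p_0/2)\ge6\eta/5.$$
This proves the claim.

Suppose some label is critical. If $p>p_0$, Lemma 3 gives $W\ge\eta/5$. If $p\le p_0$, there are three cases.

* With one critical label, $W\ge-2\eta+12\eta/5=2\eta/5$.
* With two, Eq (5) gives $W\ge6\eta/5$.
* With three, $W\ge2\sum_jE_{\tau_j}(p)$. This sum has its minimum in $[\tau,\max\tau_j]$, where $\psi\ge\psi(\tau)$. Hence
$$W\ge\tfrac12\psi(\tau)(\max\tau_j-\tau)^2=15\Bigl(\frac{\max g_j}{\min g_j}-1\Bigr)^2\eta.$$

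Thus $W\ge0$ always. For non-equilateral $T$ and suitable $c$, the inequality $W<c\eta$ excludes critical labels. All six ends then have nonnegative cost, so each cost is at most $2W$. They are therefore cheap, hence mixed, and Lemma 4 applies. ∎

**Theorem 6 (Sharp bound for balanced triangles).** *If $T$ is balanced and $K\ge3$, then $c_K\ge B_K$. If $T$ is also not equilateral, equality holds if and only if, with one common sign,*
$$\omega_j\equiv\pm2\theta_j\pmod{2\pi/K},\qquad j=1,2,3. \tag{8}$$
*In that case the regular $K$-gon is the only shortest chain.*

*Proof.* The bound follows from Eq (6) and Lemmas 3 and 5.

Suppose $L=B_K$ and $T$ is not equilateral. Then $n=K$ and every $W(v)$ vanishes. By Lemmas 4 and 5, every vertex of $Q$ is mixed, and one of type $l$ has $\gamma=\theta_l$ and two half-edges of length $\tau_l$.

By Eq (7), a $j$-block with one edge gives $\gamma(v)=2\theta_l$ for some $l\ne j$. A block with two or more edges gives $\gamma(v)\ge\theta_1+\theta_2+\theta_3=\pi/K$, with equality for two edges. Balance implies $2\theta_l<\pi/K$.

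Some $g_j$, say $g_1$, differs from both others. A subword $232$ or $323$ would give a vertex with $\gamma(v)=2\theta_1$, and no 1-block has this angle. So each 1-block has at most two edges. The average is two, so each has exactly two, and $\gamma(v)=\pi/K$ for every $v$.

This excludes every subword $jkj$. The word is therefore $(123)^K$ or $(132)^K$, and all edges with label 1 have length $\tau_2+\tau_3$. Thus $P$ is regular. Comparing consecutive normals of $Q$ gives Eq (8).

Conversely, assume Eq (8), and let $P$ be the regular $K$-gon of perimeter $B_K$ centered at $O$. Then $Q$ has the sides and angles of the circumscribed polygon described after Eq (4), or of its mirror image. By $K$-fold symmetry its incircle is centered at $O$. So $P$ escapes. ∎

The equality cases are dense. Take a square $\prod_{j=1}^2[2\pi m_j/K,\,2\pi(m_j+1)/K]$ in the $(\omega_1,\omega_2)$-plane that consists of balanced triangles. The map $(\omega_j)\mapsto(2\pi m_j/K+2\theta_j)$ sends it continuously into itself. A Brouwer fixed point satisfies Eq (8) for $j=1,2$, and the third congruence follows by summation.

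### 2.4 Proof of convergence and evaluation of the limit

For a finite measure $\mu$ on $\mathbb R/2\pi\mathbb Z$, let $\bar\mu$ be its mass divided by $2\pi$. We identify functions with densities. Let $V\mu$ be the continuous function of mean zero with $(V\mu)''=\mu-\bar\mu$. The operator $V$ is convolution with a Lipschitz kernel.

For $\xi\in(\mathbb R/2\pi\mathbb Z)^3$ write $S_\xi f(t)=\sum w_jf(t+\xi_j)$, so that $S=S_\phi$. For a positive measure $\mu$ of mass $2\pi$ consisting of $m$ atoms, put
$$J(\mu,\xi)=m^2\max_t\bigl(-S_\xi V\mu(t)\bigr).$$
Let $G$ be the closed subgroup generated by $\phi=(\phi_1,\phi_2,\phi_3)$.

**Theorem 7 (Convergence for arbitrary triangle).** *For every triangle, the limit*
$$\kappa(T)=\lim_{K\to\infty}K^2\Bigl(\frac{c_K}{2\pi}-1\Bigr)$$
*exists and equals $\inf_\mu J(\mu,\phi)$. It is upper semicontinuous in $T$, and $\kappa(T)\le J(\mu,\xi)$ for every $\mu$ and every $\xi\in G$.*

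*Proof.* Write $\kappa_K=K^2(c_K/2\pi-1)$, which is a bounded sequence.

*Upper bound.* Fix $\mu$ with $m$ atoms and Fourier coefficients $\hat\mu(k)$, where $\hat\mu(0)=1$. For $N\ge2$ put
$$h_N(t)=\sum_{k\in\mathbb Z}\frac{\hat\mu(k)e^{ikNt}}{1-k^2N^2}=1+N^{-2}V\mu(Nt)+O(N^{-4}).$$
Then $h_N''+h_N$ is a positive measure with $mN$ atoms and mass $2\pi$. So $h_N$ is the support function of an $mN$-gon of perimeter $2\pi$. Dividing by $\min Sh_N$ makes this polygon escape, and gives
$$\kappa_{mN}\le J(\mu,N\phi)+O(N^{-2}).$$

Translation by $\phi$ is minimal on the compact group $G$. Hence the integers $N$ for which $N\phi$ lies in a given neighborhood of $\xi\in G$ have bounded gaps. Since $c_K$ is nonincreasing and $J$ is continuous in $\xi$, we obtain $\limsup\kappa_K\le J(\mu,\xi)$.

*Lower bound.* Let $H_K$ be the support function of an optimal polygon. Put $\mu_K=H_K''+H_K$ and $f_K=K^2(SH_K-1)$. Then $f_K\ge0$ has mean $\kappa_K$, and
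$$K^2SV\mu_K=f_K-\kappa_K+Vf_K.$$
The functions $Vf_K$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence on which they converge uniformly and $\kappa_K$ tends to its lower limit.

Given $\varepsilon>0$, fix $K_0$ in this subsequence such that $\|Vf_K-Vf_{K_0}\|_\infty<\varepsilon$ for all later $K$. For a large constant $D$, the density $D-K_0^2H_{K_0}$ is positive, and its image under $SV$ is $-Vf_{K_0}$. A Riemann sum gives a positive measure $\sigma$ with finitely many atoms and $\|SV\sigma+Vf_{K_0}\|_\infty<\varepsilon$. Hence
$$K^2SV(\mu_K+K^{-2}\sigma)\ge-\kappa_K-2\varepsilon.$$
The measure $\mu_K+K^{-2}\sigma$ has at most $K+O(1)$ atoms and mass $2\pi+o(1)$. Normalizing it gives $\inf_\mu J(\mu,\phi)\le\liminf\kappa_K+2\varepsilon$.

The two bounds prove the formula. It expresses $\kappa$ as an infimum of continuous functions of $T$, which gives upper semicontinuity. ∎

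Expanding Eq (2) gives $\kappa(T)\ge\frac{\pi^2}3\sum w_j^3$ for every triangle. Expanding Eq (4) gives $B_K/2\pi=1+\kappa_0K^{-2}+O(K^{-4})$, where
$$\kappa_0(T)=\frac{\pi^2}3\sum_jg_j^3=\frac{\pi^2}3\Bigl(1-\frac{3a_1a_2a_3}{s^3}\Bigr).$$

**Theorem 8 (Arithmetic criterion).** *If $T$ is balanced, then $\kappa(T)\ge\kappa_0(T)$. Equality holds if and only if, for all integers $m_1,m_2,m_3$,*
$$\sum_jm_j\omega_j\in2\pi\mathbb Z\quad\Longrightarrow\quad\sum_jm_ja_j\in s\mathbb Z. \tag{9}$$

*Proof.* The inequality follows from Theorem 6. The conclusion of Eq (9) is equivalent to $\sum m_jg_j\in\mathbb Z$.

*Sufficiency.* Let $\xi=2\pi(0,g_3,g_3+g_1)$, and recall that $\phi=(0,\omega_3,\omega_3+\omega_1)$. By Eq (9), every character of the torus that is trivial on $\phi$ is trivial on $\xi$. Kronecker's theorem gives $\xi\in G$.

Let $\mu$ be a single atom, which corresponds to regular polygons in the proof of Theorem 7. The measure $S_\xi\mu$ has three atoms, separated by gaps $2\pi g_j$. The mass of each atom is the average of its two adjacent gaps.

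Let $f(t)=(t-t_0)(t_1-t)/2$ on each gap $[t_0,t_1]$. Then $f''=S_\xi\mu-1$ and $\min f=0$. Therefore
$$\kappa\le J(\mu,\xi)=\bar f=\frac1{2\pi}\sum_j\frac{(2\pi g_j)^3}{12}=\kappa_0.$$

*Necessity.* The equilateral triangle satisfies Eq (9). So assume that $T$ is not equilateral and $\kappa=\kappa_0$. Take optimal polygons and let $K\to\infty$.

*Step 1: most vertices have the expected angle.* We have $L-B_K=o(K^{-2})$ and $\eta\asymp K^{-3}$. By Eq (6), $n=K-o(K)$, and $W(v)=o(\eta)$ uniformly outside a set of $o(K)$ vertices. Lemma 5 shows that all but $o(K)$ vertices of $Q$ are mixed and satisfy
$$K\gamma(X)=\pi g_l+o(1),$$
where $l$ is the type and the error is uniform. Call these vertices *good*.

*Step 2: the word is mostly cyclic.* As in Theorem 6, suppose $g_1$ differs from $g_2$ and $g_3$. A subword $232$ or $323$ with good vertices gives $K\gamma(v)=2\pi g_1+o(1)$. For large $K$, Eq (7) then forces a vertex that is not good among the first three vertices of the 1-block of $v$. So there are only $o(K)$ subwords $232$ or $323$.

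A 1-block with $b>2$ edges contains $b-2$ three-letter subwords. Each is $232$, is $323$, or has an unmixed vertex. Hence $\sum(b-2)_+=o(K)$, summed over the 1-blocks. Since $\sum(b-2)=0$, all but $o(K)$ of these blocks have two edges and three good vertices.

The corresponding $v$ have $K\gamma(v)=\pi+o(1)$, so their exterior angles sum to $2\pi-o(1)$. Since every $g_l<1/2$, it also follows that there are only $o(K)$ subwords $jkj$.

Say that a statement holds for *most* $t$ if it fails on a set of measure $o(1)$. We have shown that, for most $t$, the last three edge normals of $Q$ before $t$ have distinct labels and are separated by good vertices.

*Step 3: phases.* Let $d(t)$ be the angle from the last edge normal of $P$ before $t$ to $t$, and put $z(t)=e^{iKd(t)}$. Then $d(t+\phi_j)$ is the corresponding angle for the normals of $Q$ with label $j$. By Step 2, for most $t$ there is a sign $\varepsilon(t)$, determined by the cyclic order of the three labels, such that
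$$\frac{z(t+\phi_{j+1})}{z(t+\phi_j)}=e^{2\pi i\varepsilon(t)g_{j+2}}+o(1),\qquad j=1,2,3. \tag{10}$$

Apply the $j$th relation at $t+\phi_{j+2}$, and multiply the three results. The left sides cancel. For large $K$ this gives $\sum_l\varepsilon(t+\phi_l)g_l\in\mathbb Z$ for most $t$. Unequal signs would give $\pm(1-2g_l)$, which is not an integer. So the three signs agree.

Since $\phi_1=0$, we conclude that for most $t$ and each $l$,
$$\varepsilon(t+\omega_l)=\varepsilon(t),\qquad z(t+\omega_l)=e^{2\pi i\varepsilon(t)g_l}z(t)+o(1).$$
Now fix a relation $\sum m_l\omega_l\in2\pi\mathbb Z$. Applying these identities $\sum|m_l|$ times returns us to $t$, and still excludes only a set of measure $o(1)$. Hence $e^{2\pi i\sum m_lg_l}=1$, which is Eq (9). ∎

## 3 Results for triangle escape and cover

### 3.1 Dependence on the angles

**Corollary 9.** *Let $T$ be balanced.*

1. *If $A_1,A_2,\pi$ are linearly independent over $\mathbb Q$, then $\kappa=\kappa_0$. The same holds if $T$ is isosceles and its base angle is not in $\pi\mathbb Q$.*
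2. *If all angles lie in $\pi\mathbb Q$ and $T$ is not equilateral, then $\kappa>\kappa_0$.*
3. *In the interior of the balanced range, $\kappa$ is continuous exactly at the triangles satisfying Eq (9). It is thus continuous almost everywhere there, and discontinuous on a dense set.*

*Proof.* In the independent case, every relation has $m_1=m_2=m_3$. In the isosceles case with $a_2=a_3$, every relation has $m_2+m_3=2m_1$. Both give $\sum m_ja_j=2m_1s$.

If all angles lie in $\pi\mathbb Q$, Eq (9) makes each $a_j/s$ rational, and hence each $\cos A_j$. The only angles in $(0,\pi)\cap\pi\mathbb Q$ with rational cosine are $\pi/3$, $\pi/2$ and $2\pi/3$ [9]. So $T$ would be equilateral.

Finally, $\kappa$ is upper semicontinuous and lies above the continuous function $\kappa_0$. The two agree on a dense set. Hence $\kappa$ is continuous exactly where they agree. ∎

For example, the triangle with sides proportional to $13,13,14$ has $\kappa=451\pi^2/12000$. The triangle with angles $59^\circ,60^\circ,61^\circ$ is a point of discontinuity.

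Some restriction on the shape is necessary in Theorem 8. Take triangles with rationally independent angles and $w\to(0,\frac12,\frac12)$. A single atom with $\xi=(0,0,\pi)$ gives $\kappa\le\pi^2/12+o(1)$, whereas $\kappa_0\to\pi^2/3$.

### 3.2 Triangle covering closed polygonal chains

By the duality between escape and covering [6], the smallest scaled copy of $T$ that covers every closed chain of length 1 with at most $K$ segments has area
$$\mathcal A_K(T)=\frac{\operatorname{Area}(T)}{c_K(T)^2}.$$
For unrestricted closed curves the denominator is $4\pi^2$, and the equilateral triangle $\Delta$ is the unique minimizer.

**Theorem 10 (The equilateral cover is locally the largest).** *Let $K\ge4$ not be a power of 3. There is $b_K>0$ such that all $T$ sufficiently close to $\Delta$ satisfy*
$$c_K(T)\ge c_K(\Delta)+b_K\max_j|A_j-\pi/3|.$$
*Consequently, $\Delta$ is a strict local maximum of $\mathcal A_K$.*

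*Proof.* Put $\epsilon_j=A_j-\pi/3$, $\epsilon=\max|\epsilon_j|$ and $\theta=\pi/3K$. If the inequality fails, Theorem 2 gives a sequence of triangles with $0<\epsilon\to0$ whose optimal polygons have
$$L=6K\tan\theta+o(\epsilon).$$
Eq (2), applied with $K-1$, shows that eventually $n=K$.

Summing over the $6K$ half-edges,
$$L-6K\tan\theta=\sum(p-\tan\alpha)+\sum\bigl(\tan\alpha-\tan\theta-(\alpha-\theta)\sec^2\theta\bigr).$$
Every term is nonnegative, so every term is $o(\epsilon)$. In particular, $\alpha\to\theta$.

By Lemma 1, $p-\tan\alpha\ge\sin\alpha\,(\sec\delta-\sec\alpha)$, which gives $\delta-\alpha=o(\epsilon)$. Likewise $\delta-\beta=o(\epsilon)$. Since $(\alpha+\beta)/2\le\gamma\le\delta$, each half-edge at a vertex $X$ has length
$$\tan\theta+(\gamma(X)-\theta)\sec^2\theta+o(\epsilon).$$

Let $\Gamma_j$ be the sum of $\gamma(X)$ over the half-edges with label $j$. Their total length is $w_jL$, and the law of sines gives $w_j=\frac13+\epsilon_j/(3\sqrt3)+O(\epsilon^2)$. Therefore
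$$\Gamma_j-\frac{2\pi}3=\frac{K\sin2\theta}{\sqrt3}\,\epsilon_j+o(\epsilon). \tag{11}$$

We now compute $\Gamma_j$ from the normals. Keep $P$ fixed, and replace each $\phi_j$ by its equilateral value. All gaps between normals of $Q$ tend to $2\theta$, so this replacement preserves their cyclic order.

The new set of normals is invariant under a rotation by $2\pi/3$ that permutes the labels cyclically. For this set, each $\Gamma_j$ equals $2\pi/3$. The symmetry also shows that the number $n_+$ of transitions $j\to j+1$ in the word is independent of $j$. So is the number $n_-$ of transitions $j+1\to j$.

Restoring the $\phi_j$ changes $\gamma$ by $\epsilon_{j+2}/2$ at a transition $j\to j+1$, and by $-\epsilon_{j+2}/2$ at the reverse transition. Unmixed vertices do not change. Since $\sum\epsilon_j=0$,
$$\Gamma_j-\frac{2\pi}3=\frac{n_--n_+}2\,\epsilon_j. \tag{12}$$

Choose $j$ with $|\epsilon_j|=\epsilon$. Eqs (11) and (12) force $\frac{2}{\sqrt3}K\sin\frac{2\pi}{3K}$ to be an integer. But this quantity equals 2 at $K=2$ and increases strictly to $4\pi/(3\sqrt3)<3$. This contradiction proves the inequality.

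The last assertion follows because $\operatorname{Area}(T)=\sum\cot(A_j/2)=3\sqrt3+O(\epsilon^2)$. ∎

Theorem 10 remains true if chains may also be reflected. Allowing reflections cannot decrease $c_K(T)$, and it does not change $c_K(\Delta)$.

Two questions remain open here: the value of $\kappa$ outside the balanced range, and the exact value of $c_K(\Delta)$ for $K=9,27,\dots$. For the latter, monotonicity and Theorem 2 determine the value up to $O(K^{-3})$.
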